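\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Stochastic Primal-Dual Algorithms under Local Error Bounds,\\ with and without Exact Dual Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the stochastic oracle complexity of non-smooth, non-bilinear convex-concave problems whose primal objective $\phi(\ell(x))+g(x)$ satisfies a local error bound with exponent $\theta$, where $\nabla\phi$ is $v$-H\"older continuous. Yan, Xu, Lin, Zhang and Yang (2019) reach accuracy $\epsilon$ with $\widetilde O(\epsilon^{-2(1-v\theta)})$ stochastic gradients and logarithmically many exact dual updates. Under the same assumptions, and with no exact update, we obtain the exponent $2\max\{1-\theta,\min\{\frac1{1+v},\frac{1-\theta}{v}\}\}$. It is strictly smaller whenever $v<1$ and $\theta\neq\frac1{1+v}$. For $\theta<1$ a lower bound matches it, including the dependence on the problem constants and on the confidence level. We then determine how many exact evaluations of $\ell$ remove the cost of the dual noise. For $\theta>\frac1{1+v}$ a constant number suffices. For $\theta<\frac1{1+v}$ there is a threshold of order $\epsilon^{\theta-1/(1+v)}$: above it the dual cost disappears, and below it exact evaluations do not improve the rate of any randomized algorithm.
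\end{abstract}

\section{Introduction}
We study the convex-concave problem
\begin{equation}\label{eq:main}
\min_{x\in X}\max_{y\in Y}\ f(x,y):=y^\top\ell(x)-\phi^*(y)+g(x).
\end{equation}
Here $X\subseteq\R^d$ and $Y=\mathrm{dom}(\phi^*)\subseteq\R^n$ are closed convex sets, the functions $g$, $\phi^*$ and $\ell_1,\dots,\ell_n$ are closed and convex, and $Y\subseteq\R^n_+$ unless $\ell=(\ell_1,\dots,\ell_n)^\top$ is affine. The goal is to minimize the primal objective
\[
P(x)=\max_{y\in Y}f(x,y)=\phi(\ell(x))+g(x)
\]
from stochastic subgradients of $f$. A standard example is distributionally robust optimization, in which $\ell_i$ is the loss on the $i$-th example, $Y$ is the simplex and $\phi^*$ is a divergence.

For general convex-concave problems, $O(1/\epsilon^2)$ stochastic gradients give an $\epsilon$-optimal point \citep{njls09}. \citet{yan19} proved a faster rate when $P$ satisfies a local error bound (LEB) with exponent $\theta$ and $\phi^*$ is uniformly convex, so that $\nabla\phi$ is $v$-H\"older continuous. Their restarted stochastic primal-dual method (RSPD) uses $\widetilde O(\epsilon^{-2(1-v\theta)})$ stochastic gradients and $O(\log(1/\epsilon))$ exact dual updates
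\[
\cA(x)=\arg\max_{y\in Y}\ y^\top\ell(x)-\phi^*(y).
\]
An exact update needs the whole vector $\ell(x)$. This takes a pass over the data, and it is unavailable when $\ell$ is an expectation that can only be sampled. \citet{yan20} removed these updates for strongly convex and strongly concave $f$. For general $(\theta,v)$ two questions remain: what is the best rate, and how much do exact updates help?

{\bf Our contribution} is to answer both. Let $M$ and $B$ bound the primal and dual stochastic gradients, let $G$ be the Lipschitz constant of $\ell$, let $L$ be the H\"older constant of $\nabla\phi$, and let $c$ be the LEB constant. The answers are expressed through
\begin{equation}\label{eq:rates}
\cC_x=\Big(\frac{Mc}{\epsilon^{1-\theta}}\Big)^2,\qquad
\cC_y=B^2\min\Big\{\Big(\frac L\epsilon\Big)^{\frac2{1+v}},\Big(\frac{LGc}{\epsilon^{1-\theta}}\Big)^{\frac2v}\Big\},\qquad
\kappa=Gc\,\epsilon^\theta\Big(\frac L\epsilon\Big)^{\frac1{1+v}}.
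\end{equation}
For $\theta<1$, small $\epsilon$ and failure probability $\delta\le1/8$, we prove the following.
\begin{itemize}
\item Without exact evaluations of $\ell$, the optimal number of stochastic gradients is $\Theta((\cC_x+\cC_y)\log(1/\delta))$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item If $\theta>\frac1{1+v}$, a constant number of exact dual updates removes the term $\cC_y$ (Theorem~\ref{thm:exact}).
\item If $\theta<\frac1{1+v}$, then $O(\kappa)$ exact evaluations of $\ell$ remove $\cC_y$ (Theorem~\ref{thm:exact}). With at most $\kappa/512$ of them, every randomized algorithm still needs $\Omega(\cC_x+\cC_y)$ stochastic gradients (Theorems~\ref{thm:lower} and~\ref{thm:mixed}).
\end{itemize}
For $\theta=1$ our purely stochastic method has polylogarithmic complexity for every $v>0$, while the bound for RSPD is $\widetilde O(\epsilon^{-2(1-v)})$. Table~\ref{tab} lists the exponents.

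\begin{table}[t]
\centering
\caption{Exponents of $1/\epsilon$ in the number of stochastic gradients, for $0<v<1$. RSPD also makes $O(\log(1/\epsilon))$ exact updates. The last two columns are proved in this paper.}\label{tab}
\smallskip
\begin{tabular}{lccc}
\toprule
 & RSPD & Optimal, with no & Exact evaluations needed\\
Range of $\theta$ & \citep{yan19} & exact evaluation & for the exponent $2(1-\theta)$\\
\midrule
$0<\theta\le\frac v{1+v}$ & $2(1-v\theta)$ & $2(1-\theta)$ & $0$\\[2pt]
$\frac v{1+v}<\theta<\frac1{1+v}$ & $2(1-v\theta)$ & $2/(1+v)$ & $\Theta(\epsilon^{\theta-1/(1+v)})$\\[2pt]
$\theta=\frac1{1+v}$ & $2/(1+v)$ & $2/(1+v)$ & between $1$ and $O(\log(1/\epsilon))$\\[2pt]
$\frac1{1+v}<\theta<1$ & $2(1-v\theta)$ & $2(1-\theta)/v$ & $\Theta(1)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
The stochastic primal-dual subgradient method was analyzed by \citet{njls09}, whose auxiliary-sequence argument we use. Restarting inside shrinking balls comes from stochastic minimization, under strong convexity \citep{hk11}, uniform convexity \citep{jn14} and the LEB condition \citep{xu17,yl18}. \citet{yan19} brought this scheme to problem~\eqref{eq:main}, and theirs is the closest work to ours. Our first algorithm keeps their inner loop. It changes the dual restart, the dual radius and the dual step size.

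Several other papers obtain fast rates under different assumptions. Epoch-GDA \citep{yan20} restarts both variables at their averages and reaches a duality gap of $\epsilon$ in $O(1/\epsilon)$ steps when $f$ is strongly convex and strongly concave. We borrow from it the averaged dual restart, and the idea of showing that a best response restricted to a ball lies in the interior of the ball. \citet{zhao22} gives a restart scheme for smooth couplings with primal strong convexity. \citet{lo21} restart under a growth condition together with a H\"older continuous solution map, and \citet{dv22} assume growth of the gap function. \citet{ng26} treat H\"older smooth components with a bilinear coupling that is evaluated exactly. For strongly convex nested problems, \citet{zl20} prove the complexity $O(1/\epsilon)$ for a smooth outer function and the lower bound $\Omega(1/\epsilon^2)$ for a non-smooth one. At $\theta=1/2$, our exponent $2/(1+v)$ interpolates between these two values. We are not aware of an earlier improvement of the exponent $2(1-v\theta)$ under the assumptions of \citet{yan19}.

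Combining a few exact oracle calls with many stochastic ones was proposed for smooth minimization by \citet{mj13}. Our second algorithm is assembled from known parts: the extrapolated dual step of \citet{cp11}, in the non-bilinear form of \citet{ha21}, and sliding \citep{lan16,llz20}. \citet{lz22} prove related upper and lower bounds on communication rounds in deterministic risk-averse optimization. The point here is that the resulting number of exact evaluations is optimal even for algorithms that also have a large budget of stochastic dual gradients.

Finally, our lower bound for the two oracles uses many independent hidden chains, as in \citet{ws16}. It randomizes the gradient at the frontier of each chain, as in \citet{arj23}; \citet{zhou26} applies that device to the dual gradient of a nonconvex problem. Our instance must in addition be convex, obey the LEB condition, have almost surely bounded stochastic gradients, and withstand exact queries.

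\section{Preliminaries}
Let $P^*$ be the optimal value, let $X^*\ne\emptyset$ be the optimal set, and let $\cS_\gamma=\{x\in X:P(x)-P^*\le\gamma\}$. Norms are Euclidean and $\Pi$ denotes projection. We write $\cB_x(x_0,R)=\{x\in X:\|x-x_0\|\le R\}$, and define $\cB_y(y_0,R)\subseteq Y$ in the same way. The following conditions are those of \citet{yan19}.

\begin{ass}\label{ass}
For positive constants $\epsilon_0,M,B,\lambda,G,c,\bar\epsilon$ and for $p\in[2,\infty)$, $\theta\in(0,1]$:
\begin{enumerate}
\item[(1)] A point $x^{(0)}\in\cS_{\epsilon_0}$ is given.
\item[(2)] At any $(x,y)\in X\times Y$, a stochastic oracle returns $(\cG_x,\cG_y)$ with $\|\cG_x\|\le M$ and $\|\cG_y\|\le B$. Conditionally on the past, their means are a subgradient of $f(\cdot,y)$ at $x$ and a supergradient of $f(x,\cdot)$ at $y$.
\item[(3)] $\phi^*(y')\ge\phi^*(y)+s^\top(y'-y)+\frac\lambda2\|y'-y\|^p$ for all $y,y'\in Y$ and $s\in\partial\phi^*(y)$. We put $v=\frac1{p-1}$ and $L=\lambda^{-v}$.
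\item[(4)] $\ell$ is $G$-Lipschitz on $X$.
\item[(5)] (LEB) $\dist(x,X^*)\le c(P(x)-P^*)^\theta$ for all $x\in\cS_{\bar\epsilon}$.
\end{enumerate}
\end{ass}

\noindent{\bf Remark.} The target accuracy always satisfies $\epsilon\le\bar\epsilon$, and $\bar\epsilon=\epsilon$ is allowed. In statements about small $\epsilon$, all constants of Assumption~\ref{ass} are held fixed. By (2), $f$ is $M$-Lipschitz in $x$ and $B$-Lipschitz in $y$. An \emph{exact evaluation} returns $\ell(x)$ at a chosen $x\in X$, which determines $\cA(x)$. In the lower bounds, the algorithm knows $X$, $Y$, $\phi^*$ and the constants, and it learns about $\ell$ and $g$ only through the oracles.

For a level $\gamma>0$ define
\[
D(\gamma)=c\,\gamma\min\{\gamma,\bar\epsilon\}^{\theta-1},\qquad \rho(\gamma)=(\gamma/\lambda)^{1/p},\qquad \kappa(\gamma)=\frac{GD(\gamma)\rho(\gamma)}{\gamma},
\]
\begin{equation}\label{eq:C}
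\cC_x(\gamma)=\frac{M^2D(\gamma)^2}{\gamma^2},\qquad
\cC_y(\gamma)=\frac{B^2}{\lambda^2\max\{\rho(\gamma),\frac{\gamma}{GD(\gamma)}\}^{2(p-1)}}
=\frac{B^2\rho(\gamma)^2}{\gamma^2}\min\{1,\kappa(\gamma)\}^{2/v},
\end{equation}
and $\cC=\cC_x+\cC_y$. At $\gamma=\epsilon$ these are the quantities in~\eqref{eq:rates}, and we then omit the argument. The function $D$ is nondecreasing and $D(\gamma)/\gamma$ is nonincreasing, so $\cC_x$ and $\cC_y$ are nonincreasing. The next lemma collects standard facts and is proved in Appendix~\ref{app:basic}.

\begin{lem}\label{lem:basic}
Under Assumption~\ref{ass} the following hold.
\begin{enumerate}
\item[(i)] Let $Z$ be $Y$, or $\cB_y(y_0,R)$ with $y_0\in Y$ and $R>0$. If $\tilde y$ maximizes $f(x,\cdot)$ over $Z$, then $f(x,\tilde y)-f(x,y)\ge\frac\lambda2\|y-\tilde y\|^p$ for all $y\in Z$.
\item[(ii)] $\|\cA(x)-\cA(x')\|\le L(G\|x-x'\|)^v$ for all $x,x'\in X$.
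\item[(iii)] There is $y^*\in Y$ with $f(x,y^*)\ge P^*$ for all $x\in X$ and $\cA(x^*)=y^*$ for all $x^*\in X^*$. Moreover, $\frac\lambda2\|y-y^*\|^p\le2LB^{1+v}$ for all $y\in Y$.
\item[(iv)] $\dist(x,X^*)\le D(\gamma)$ for all $\gamma>0$ and $x\in\cS_\gamma$.
\end{enumerate}
\end{lem}

\section{Main Results}
This section has three parts. We first give the purely stochastic algorithm. We then show how exact evaluations remove the dual term. Lastly, we prove the lower bounds.

For the upper bounds, let $\delta\in(0,1/2]$ and let $S\ge1$ be the least integer with $2^S\epsilon\ge\max\{\epsilon_0,2LB^{1+v}\}$. Since $\epsilon_0$ is only an upper bound on the initial gap, we replace it by $2^S\epsilon$. Put
\[
\epsilon_s=2^{-s}\epsilon_0,\qquad \iota_s=\log\frac{4(S-s+1)^2}{\delta}.
\]
Then $\iota_s\ge1$ for $1\le s\le S$, and $\sum_{s=1}^S2e^{-\iota_s}<\delta$.

\subsection{Restarted Stochastic Primal-Dual Algorithm without Exact Updates}
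At gap level $\gamma$, RSPD uses a dual radius of order $L(GD(\gamma))^v$, which is the distance that $\cA(x)$ can travel as $x$ ranges over the primal ball. Two observations lead to a better choice.

First, only the best response to the output of a stage matters. By Lemma~\ref{lem:basic}(i) and (iii), the best response to a $\gamma$-optimal point lies within $O(\rho(\gamma))$ of $y^*$, however far that point is from $X^*$.

Second, the dual player need not be $\gamma$-optimal. Moving $y$ by $r$ changes $f(\cdot,y)$ by a $Gr$-Lipschitz function, which varies by $O(GrD(\gamma))$ over the primal ball. A dual error of order $\gamma/(GD(\gamma))$ is therefore harmless, even if the duality gap is then much larger than $\gamma$.

We thus track $y^*$ only up to the larger of the two distances:
\begin{equation}\label{eq:par}
r_s=\max\Big\{\Big(\frac{2\epsilon_s}{\lambda}\Big)^{1/p},\frac{\epsilon_s}{64GD(\epsilon_s)}\Big\},\qquad
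T_s=\Big\lceil\iota_s\max\Big\{\frac{36MD(\epsilon_s)}{\epsilon_s},\frac{144B}{\lambda r_s^{p-1}}\Big\}^2\Big\rceil.
\end{equation}
The method is Algorithm~\ref{alg:1}. Like RSPD, it uses no proximal mapping of $g$ or $\phi^*$.

\begin{algorithm}[t]
\caption{RSPD$^+$}\label{alg:1}
\begin{algorithmic}[1]
\STATE Input: $x^{(0)}$ and any $y^{(0)}\in Y$.
\FOR{$s=1,\dots,S$}
\STATE $(x_0,y_0)=(x^{(s-1)},y^{(s-1)})$, \ $R_x=2D(\epsilon_s)$, \ $R_y=4r_s$, \ $\eta_x=\frac{R_x}{M\sqrt{T_s}}$, \ $\eta_y=\frac{R_y}{B\sqrt{T_s}}$
\FOR{$t=0,\dots,T_s-1$}
\STATE Query $(\cG_{x,t},\cG_{y,t})$ at $(x_t,y_t)$
\STATE $x_{t+1}=\Pi_{\cB_x(x_0,R_x)}(x_t-\eta_x\cG_{x,t})$, \quad $y_{t+1}=\Pi_{\cB_y(y_0,R_y)}(y_t+\eta_y\cG_{y,t})$
\ENDFOR
\STATE $x^{(s)}=\frac1{T_s}\sum_{t<T_s}x_t$, \quad $y^{(s)}=\frac1{T_s}\sum_{t<T_s}y_t$
\ENDFOR
\STATE Return $x^{(S)}$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
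Under Assumption~\ref{ass}, Algorithm~\ref{alg:1} satisfies $P(x^{(S)})-P^*\le\epsilon$ with probability at least $1-\delta$. It makes no exact evaluation and $O(S+S\,\cC(\epsilon)\log(2S/\delta))$ stochastic oracle calls. If $\theta<1$, the number of calls is also
\begin{equation}\label{eq:total}
O\Big(\cC(\epsilon)\log\frac1\delta+S+\cC(\bar\epsilon)\log\Big(1+\frac{\epsilon_0}{\bar\epsilon}\Big)\log\frac{2S}\delta\Big),
\end{equation}
which is $O((\cC_x+\cC_y)\log(1/\delta))$ for small $\epsilon$. The hidden constants depend only on $p$ and $\theta$.
\end{thm}

\noindent{\bf Remark.} Up to logarithms, the bound of \citet{yan19} is
\[
\cC_x+\frac{B^2L^2(Gc)^{2v}}{\epsilon^{2(1-v\theta)}}=\cC_x+B^2(L/\epsilon)^{\frac2{1+v}}\,\kappa^{2v}.
\]
Theorem~\ref{thm:upper} replaces $\kappa^{2v}$ by $\min\{1,\kappa\}^{2/v}$, which is never larger. For $v=1/2$ and $\theta=1/2,\ 5/6,\ 1$, the exponent drops from $3/2,\ 7/6,\ 1$ to $4/3,\ 2/3,\ 0$. For $v=1$ the exponent is unchanged, but the exact updates are gone and the dual term improves by the factor $\max\{1,\kappa^2\}$.

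\begin{proof}
We use two lemmas. The first is the usual high-probability regret bound, proved in Appendix~\ref{app:regret}. The second takes the place of the exact dual update, and is proved in Appendix~\ref{app:local}.

\begin{lem}\label{lem:regret}
Let $Z$ be a closed convex set lying within distance $R$ of $z_0\in Z$. Let $z_{t+1}=\Pi_Z(z_t-\eta\cG_t)$, where $\|\cG_t\|\le A$ and $\eta=R/(A\sqrt T)$, and let $\partial_t$ be the mean of $\cG_t$ given the past. For $\iota\ge1$, with probability at least $1-e^{-\iota}$,
\[
\max_{z\in Z}\frac1T\sum_{t<T}\partial_t^\top(z_t-z)\le9AR\sqrt{\iota/T}.
\]
\end{lem}

\begin{lem}\label{lem:local}
Let $r>0$, $x^*\in X^*$, $\bar x\in X$ and $y_0,\bar y\in Y$. Suppose that $\|y_0-y^*\|\le2r$ and
\[
\max_{y\in\cB_y(y_0,4r)}f(\bar x,y)-f(x^*,\bar y)\le\tfrac\lambda2r^p.
\]
Then $\|\bar y-y^*\|\le r$, \ $\cA(\bar x)\in\cB_y(y_0,4r)$, and $P(\bar x)-P^*\le\frac\lambda2r^p$.
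\end{lem}

We prove by induction that
\begin{equation}\label{eq:inv}
P(x^{(s)})-P^*\le\epsilon_s\quad\text{and}\quad\|y^{(s)}-y^*\|\le r_s.
\end{equation}
For $s=0$ this follows from Lemma~\ref{lem:basic}(iii) and $\epsilon_0\ge2LB^{1+v}$.

Condition on the first $s-1$ stages, and assume~\eqref{eq:inv} for $s-1$. Let $x^*$ be the point of $X^*$ nearest to $x_0$. By Lemma~\ref{lem:basic}(iv), $\|x_0-x^*\|\le D(2\epsilon_s)\le R_x$. Since $D$ is nondecreasing, we also have $\|y_0-y^*\|\le r_{s-1}\le2r_s$. Apply Lemma~\ref{lem:regret} to each variable. By convexity, concavity and~\eqref{eq:par}, with probability at least $1-2e^{-\iota_s}$,
\begin{align}
\frac1{T_s}\sum_t\big[f(x_t,y_t)-f(x^*,y_t)\big]&\le\frac{\epsilon_s}2,\label{eq:regx}\\
\max_{y\in\cB_y(y_0,R_y)}\frac1{T_s}\sum_t\big[f(x_t,y)-f(x_t,y_t)\big]&\le\frac{\lambda r_s^p}4.\label{eq:regy}
\end{align}
Add the two bounds, and use Jensen's inequality and $\epsilon_s\le\frac\lambda2r_s^p$. This verifies the hypothesis of Lemma~\ref{lem:local} for $(\bar x,\bar y)=(x^{(s)},y^{(s)})$ and $r=r_s$. Hence $\|y^{(s)}-y^*\|\le r_s$, the point $\hat y=\cA(x^{(s)})$ lies in $\cB_y(y_0,4r_s)$, and $P(x^{(s)})-P^*\le\frac\lambda2r_s^p$. If $r_s=(2\epsilon_s/\lambda)^{1/p}$, this proves~\eqref{eq:inv}.

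Otherwise $r_s=\epsilon_s/(64GD(\epsilon_s))$, and we bound the primal gap without the dual regret. Since $f(x^*,\hat y)\le P^*$ and $\|x_t-x^*\|\le2R_x$, inequality~\eqref{eq:regx} gives
\begin{align}
P(x^{(s)})-P^*&\le\frac1{T_s}\sum_t\big[f(x_t,\hat y)-f(x^*,\hat y)\big]\nonumber\\
&=\frac1{T_s}\sum_t\big[f(x_t,y_t)-f(x^*,y_t)+(\hat y-y_t)^\top(\ell(x_t)-\ell(x^*))\big]\nonumber\\
&\le\frac{\epsilon_s}2+4GD(\epsilon_s)\max_t\|\hat y-y_t\|.\label{eq:key}
\end{align}
As $\|\hat y-y_t\|\le8r_s$, the right side is at most $\epsilon_s$. This completes the induction, and a union bound over the stages gives the probability $1-\delta$.

It remains to count the calls. Comparing~\eqref{eq:par} with~\eqref{eq:C} gives $T_s\le1+O(\iota_s\cC(\epsilon_s))$. The first bound follows because $\cC$ is nonincreasing. Now let $\theta<1$. Each power of $1/\epsilon$ in the formulas~\eqref{eq:rates} for $\cC_x$ and $\cC_y$ is at least $1-\theta$. Thus $\cC(2^j\epsilon)\le2^{-j(1-\theta)}\cC(\epsilon)$ whenever $2^j\epsilon\le\bar\epsilon$, and
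\begin{equation}\label{eq:sum}
\sum_{s:\,\epsilon_s\le\bar\epsilon}\iota_s\cC(\epsilon_s)\le\cC(\epsilon)\sum_{j\ge0}2^{-j(1-\theta)}\log\frac{4(j+1)^2}\delta=O\Big(\cC(\epsilon)\log\frac1\delta\Big).
\end{equation}
There are at most $\log_2(1+\epsilon_0/\bar\epsilon)$ other stages, and each has $\cC(\epsilon_s)\le\cC(\bar\epsilon)$. This proves~\eqref{eq:total}.
\end{proof}

\subsection{Removing the Dual Term by Exact Evaluations}
When $\ell$ can be evaluated exactly, we aim for the cost $\cC_x$ of ordinary stochastic minimization. Algorithm~\ref{alg:2} describes a stage with $K$ exact evaluations. Each is followed by one proximal step on $\phi^*$ and $m$ stochastic primal steps. It is the only one of our procedures that needs a proximal mapping of $\phi^*$.

The method RSPD$^{\rm ex}$ starts from $x^{(0)}$ and any $y^{(0)}\in Y$. For $s=1,\dots,S$ it computes $(x^{(s)},y^{(s)})$ by running Algorithm~\ref{alg:2} from $(x^{(s-1)},y^{(s-1)})$ with
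\[
R_x=2D(\epsilon_s),\quad R_y=4\Big(\frac{2\epsilon_s}\lambda\Big)^{1/p},\quad K_s=\Big\lceil\frac{2GR_xR_y}{\epsilon_s}\Big\rceil,\quad m_s=\Big\lceil\frac{36^2\iota_s\cC_x(\epsilon_s)}{K_s}\Big\rceil.
\]

\begin{algorithm}[t]
\caption{One stage of RSPD$^{\rm ex}$, with input $(x_0,y_0,R_x,R_y,K,m)$}\label{alg:2}
\begin{algorithmic}[1]
\STATE $z_{-1}=z_0=x_0$, \ $\alpha=GR_y/R_x$, \ $\beta=GR_x/R_y$, \ $\eta=R_x/(2M\sqrt{Km})$
\FOR{$k=1,\dots,K$}
\STATE $y_k=\arg\max_{y\in\cB_y(y_0,R_y)}\ y^\top(2\ell(z_{k-1})-\ell(z_{k-2}))-\phi^*(y)-\frac\beta2\|y-y_{k-1}\|^2$
\FOR{$t=(k-1)m,\dots,km-1$}
\STATE Query $\cG_{x,t}$ at $(x_t,y_k)$
\STATE $x_{t+1}=\arg\min_{x\in\cB_x(x_0,R_x)}\ \cG_{x,t}^\top x+\frac\alpha2\|x-z_{k-1}\|^2+\frac1{2\eta}\|x-x_t\|^2$
\ENDFOR
\STATE $z_k=\frac1m\sum_{t=(k-1)m}^{km-1}x_{t+1}$
\ENDFOR
\STATE Return $\bar x=\frac1K\sum_{k=1}^Kz_k$ and $\bar y=\frac1K\sum_{k=1}^Ky_k$.
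\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:exact}
Suppose that Assumption~\ref{ass} holds with $\theta<1$.
\begin{enumerate}
\item[(a)] RSPD$^{\rm ex}$ satisfies $P(x^{(S)})-P^*\le\epsilon$ with probability at least $1-\delta$, and makes at most $S+23\sum_{s=1}^S\kappa(\epsilon_s)$ exact evaluations. For small $\epsilon$, this number is $O(\kappa)$ if $\theta<\frac1{1+v}$ and $O((1+\kappa)S)$ if $\theta=\frac1{1+v}$. In both cases the method makes $O(\cC_x\log(1/\delta))$ stochastic calls.
\item[(b)] Let $\theta>\frac1{1+v}$ and fix $q$ with $1<q<\frac{v\theta}{1-\theta}$. For small $\epsilon$, an $\epsilon$-optimal point can be found with probability at least $1-\delta$ from $O(\cC_x\log(1/\delta))$ stochastic calls and at most $\lceil\log_q(2/v)\rceil$ calls to $\cA$.
\end{enumerate}
\end{thm}

\begin{proof}
Part (a) rests on the following bound for one stage, proved in Appendix~\ref{app:slide}.

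\begin{lem}\label{lem:slide}
Fix $x\in\cB_x(x_0,R_x)$ and $\iota\ge1$. With probability at least $1-e^{-\iota}$, Algorithm~\ref{alg:2} satisfies
\[
\max_{y\in\cB_y(y_0,R_y)}f(\bar x,y)-f(x,\bar y)\le\frac{GR_xR_y}K+9MR_x\sqrt{\frac\iota{Km}}.
\]
\end{lem}

We repeat the induction~\eqref{eq:inv}, now with $r_s=(2\epsilon_s/\lambda)^{1/p}$. Take $x=x^*$ and $\iota=\iota_s$ in Lemma~\ref{lem:slide}. The right side is at most $\epsilon_s=\frac\lambda2r_s^p$, so Lemma~\ref{lem:local} gives~\eqref{eq:inv}.

Stage $s$ makes $K_s\le1+16\sqrt2\,\kappa(\epsilon_s)$ exact evaluations and at most $K_s+36^2\iota_s\cC_x(\epsilon_s)$ stochastic calls. The stages with $\epsilon_s>\bar\epsilon$ contribute a bounded amount to $\sum_s\kappa(\epsilon_s)$ as $\epsilon\to0$. On the other stages, $\kappa(\epsilon_s)$ is proportional to $\epsilon_s^{\theta-1/(1+v)}$. This gives the two estimates of $\sum_sK_s$, and both are $o(\cC_x)$. The sum of $\iota_s\cC_x(\epsilon_s)$ is bounded as in the proof of~\eqref{eq:total}.

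For (b), run Algorithm~\ref{alg:1} up to and including the first stage with $\epsilon_s\le\epsilon^{v/2}$. As a function of $\gamma\to0$, $\cC(\gamma)=O(\gamma^{-2(1-\theta)/v})$. These stages therefore take $O(\epsilon^{-(1-\theta)}S\log(2S/\delta))=o(\cC_x\log(1/\delta))$ calls.

Group the remaining stages into phases. A phase starts from a point $x^{(j)}\in\cS_\gamma$ with $\gamma=\epsilon_j$, and computes $y=\cA(x^{(j)})$. It then runs the stages $s=j+1,j+2,\dots$ of Algorithm~\ref{alg:1} with the dual variable frozen at $y_t=y$ and with $T_s=\lceil36^2\iota_s\cC_x(\epsilon_s)\rceil$. It ends after the first stage with $\epsilon_s\le\gamma^q$ or $s=S$.

Consider such a stage, and assume $x^{(s-1)}\in\cS_{\epsilon_{s-1}}$. With probability at least $1-e^{-\iota_s}$ we have~\eqref{eq:regx}, and hence~\eqref{eq:key}. Also $\dist(x^{(s)},X^*)\le2R_x\le4D(\gamma)$ and $\dist(x^{(j)},X^*)\le D(\gamma)$. Lemma~\ref{lem:basic}(ii) and (iii) give
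\[
\|\hat y-y\|\le\|\hat y-y^*\|+\|y^*-y\|\le5L(GD(\gamma))^v.
\]
For small $\epsilon$ we have $\gamma\le\bar\epsilon$, so~\eqref{eq:key} yields $x^{(s)}\in\cS_{\epsilon_s}$ provided that
\[
40L(Gc)^{1+v}\gamma^{v\theta}\le\epsilon_s^{1-\theta}.
\]
This holds for small $\epsilon$, because $\epsilon_s>\gamma^q/2$, $q(1-\theta)<v\theta$ and $\gamma\le\epsilon^{v/2}$. After $k$ phases the level is at most $\max\{\epsilon,\epsilon^{vq^k/2}\}$, so $\lceil\log_q(2/v)\rceil$ phases suffice. Their stochastic calls are summed as in~\eqref{eq:sum}.
\end{proof}

\subsection{Lower Bounds}
Fix the constants of Assumption~\ref{ass}, with $\epsilon_0$ as originally given. We say that a randomized algorithm is \emph{$(\epsilon,\delta)$-correct} if, for every problem and oracle satisfying the assumption, it returns a point of $\cS_\epsilon$ with probability at least $1-\delta$. In this subsection
\[
R=c\epsilon^\theta,\qquad\rho=(\epsilon/\lambda)^{1/p},\qquad\text{so that }\ \kappa=GR\rho/\epsilon.
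\]
Our hard instances satisfy the LEB condition on all of $X$. They all use
\begin{equation}\label{eq:phi}
\phi^*(y)=\tfrac\lambda8\|2y\|^p\quad\text{for }y\in Y.
\end{equation}
This satisfies Assumption~\ref{ass}(3), because the Bregman divergence of $\|\cdot\|^p$ between $y'$ and $y$ is at least $2^{2-p}\|y'-y\|^p$ \citep[Lemma~4]{nes08}. We write $\nabla\phi^*(y)$ for the gradient of the expression in~\eqref{eq:phi}. Its norm is $\frac{p\lambda}4\|2y\|^{p-1}$.

\begin{thm}\label{thm:lower}
Let $\epsilon\le\epsilon_0/2$, $\delta<1/4$ and $\cC_x\ge64$, and put $A_p=4p^264^{p-1}$. Consider an $(\epsilon,\delta)$-correct algorithm that makes at most $T$ stochastic calls.
\begin{enumerate}
\item[(a)] For any number of exact evaluations, $T\ge\frac1{86}\cC_x\log\frac1{4\delta}$.
\item[(b)] If it makes no exact evaluation and $\cC_y\ge A_p$, then $T\ge\frac1{A_p}\cC_y\log\frac1{4\delta}$.
\end{enumerate}
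\end{thm}

\noindent{\bf Remark.} For $\theta<1$ the conditions hold for all small $\epsilon$. Theorem~\ref{thm:upper} is then optimal in $M,B,G,L,c,\epsilon$ and $\delta\le1/8$, up to a factor depending only on $p$ and $\theta$. Part (a) is the classical bound for stochastic minimization \citep{ny83}, included for completeness.

\begin{proof}
Let $a=\epsilon/R$, $X=[-R/2,R/2]$ and $x^{(0)}=0$. Note that $8a\le M$. In each part we construct two problems, indexed by $\sigma=\pm1$, with $P(x)=4a\sigma x+\text{const}$.

For such a problem the initial gap is $2\epsilon$. With $z=\dist(x,X^*)/R\le1$ we have $c(P(x)-P^*)^\theta=R(4z)^\theta\ge Rz$, so the LEB condition holds. Every $\epsilon$-optimal point has $\sigma x<0$, so the algorithm identifies $\sigma$ with error probability at most $\delta$. The Bretagnolle--Huber inequality says that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ \citep[Chapter~2]{tsy09}. The two laws of the transcript therefore satisfy $\mathrm{KL}\ge\log\frac1{4\delta}$.

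By the chain rule, this divergence is at most $T$ times the largest divergence of a single answer. For two $\{\pm A\}$-valued variables with means $\mu,\mu'\in[-A/2,A/2]$, the bound $\mathrm{KL}\le\chi^2$ gives
\begin{equation}\label{eq:kl}
\mathrm{KL}\le\frac{4(\mu-\mu')^2}{3A^2}.
\end{equation}

(a) Take $Y=\{0\}$, $\ell=0$ and $g(x)=4a\sigma x$. Let $\cG_y=0$, and let $\cG_x\in\{\pm M\}$ have mean $4a\sigma$. Exact evaluations carry no information. By~\eqref{eq:kl}, each stochastic answer has divergence at most $86a^2/M^2=86/\cC_x$.

(b) Let $r=\max\{\rho,a/G\}$ and $b=\frac{p\lambda}4(8r)^{p-1}$. Take
\[
Y=[-4r,4r],\qquad g=0,\qquad\ell(x)=\frac{ax}r+2\sigma b.
\]
Then $\ell$ is $G$-Lipschitz and $|\nabla\phi^*|\le b$ on $Y$. Since $\epsilon\le\lambda r^p$, we have $|ax/r|\le\epsilon/(2r)\le b$. Thus $\sigma\ell(x)\ge b$ on $X$, so $\cA(x)=4r\sigma$ and $P$ has the required form.

Let $\cG_x=ay/r$. This is the exact derivative, it is at most $4a\le M$ in absolute value, and it does not depend on $\sigma$. By~\eqref{eq:C}, $64b^2/B^2=A_p/\cC_y\le1$. Hence $|\ell(x)-\nabla\phi^*(y)|\le4b\le B/2$, and we let $\cG_y\in\{\pm B\}$ have mean $\ell(x)-\nabla\phi^*(y)$. The two means differ by $4b$. By~\eqref{eq:kl}, each answer has divergence at most $A_p/\cC_y$.
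\end{proof}

One exact evaluation solves the instance in part (b). The next theorem gives an instance that withstands polynomially many.

\begin{thm}\label{thm:mixed}
Let $\theta\le\frac1{1+v}$, and suppose that
\begin{equation}\label{eq:cond}
\kappa\ge128,\qquad G\rho\le M,\qquad\max\{GR,\ p\epsilon/\rho\}\le B,\qquad GR\rho\le\epsilon_0.
\end{equation}
Consider a randomized algorithm that makes at most $T\le2^{-17}\cC_y$ stochastic calls and at most $K\le\kappa/512$ exact evaluations. There is a problem satisfying Assumption~\ref{ass} on which its output $\hat x\in X$ has $P(\hat x)-P^*>\epsilon$ with probability at least $9/10$. This remains true if an exact evaluation also returns a subgradient of every $\ell_i$.
\end{thm}

\noindent{\bf Remark.} For $\theta<\frac1{1+v}$, condition~\eqref{eq:cond} holds for all small $\epsilon$. At constant confidence, Theorems~\ref{thm:upper}--\ref{thm:mixed} then describe all achievable budgets $(T,K)$ up to constant factors:
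\[
T\gtrsim\cC_x\quad\text{and}\quad\big(T\gtrsim\cC_y\ \text{ or }\ K\gtrsim\kappa\big).
\]
In particular, logarithmically many exact updates do not improve the rate in this range. The dimension of the hard instance is polynomial in $1/\epsilon$.

\begin{proof}
The instance consists of $N$ hidden chains with $H$ links each. A stochastic call will uncover one link of one chain, and an exact evaluation one link of every chain.

\emph{Step 1: the instance.} Let
\[
H=\lfloor\kappa/64\rfloor\ge2,\qquad N=\lfloor HB^2/(GR)^2\rfloor\ge H,\qquad\tau=R/\sqrt{2NH}.
\]
Since $H\ge\kappa/128$ and $\cC_y=B^2\kappa^2/(GR)^2$, we have $NH\ge2^{-15}\cC_y$. Hence $T\le NH/4$ and $K\le H/4$, so
\begin{equation}\label{eq:budget}
T+NK\le NH/2.
\end{equation}
Let $m$ be a large integer, chosen in Step 4. Index the coordinates of both $x$ and $y$ by $(i,k,j)\in[N]\times[H]\times[m]$. Set $g=0$ and
\[
X=\Big\{x\ge0:\sum_jx_{ikj}\le\tau\ \text{for all }i,k\Big\},\qquad Y=\{y\ge0:\|y\|\le\rho/2\}.
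\]
The diameter of $X$ is at most $\tau\sqrt{2NH}=R$. Draw independent uniform indices $J_{ik}\in[m]$. Let $e_{ik}$ be the unit vector of coordinate $(i,k,J_{ik})$, and let $e_{i0}=0$. For $x\in X$ put $u_{i0}=1$ and, for $1\le k\le H$,
\[
u_{ik}=\frac{e_{ik}^\top x}\tau\in[0,1],\qquad h_{ik}=\Big(u_{i,k-1}-u_{ik}-\frac1{2H}\Big)_+\in[0,1],\qquad\ell(x)=\frac{G\tau}2\sum_{i,k}h_{ik}e_{ik}.
\]
The components of $\ell$ are convex and nonnegative. The map $u\mapsto h$ is $2$-Lipschitz, so $\ell$ is $G$-Lipschitz. Also $\|\ell(x)\|\le GR/\sqrt8$. Because $\ell\ge0$,
\[
P(x)=\psi(\|\ell(x)\|),\qquad\text{where }\ \psi(s)=\max_{0\le r\le\rho/2}\Big\{rs-\frac\lambda8(2r)^p\Big\}.
\]
The function $\psi$ is nondecreasing and vanishes only at $0$. Thus $P^*=0$ and $X^*=\{x\in X:h=0\}$, which contains the point with all $u_{ik}=1$. Moreover $P\le GR\rho\le\epsilon_0$ on $X$, and we take $x^{(0)}=0$.

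\emph{Step 2: the error bound and the suboptimal points.} Let $s_0=GR/(16H)$, so that $s_0\ge4\epsilon/\rho$. For $z\in[0,1]$, the choice $r=z^v\rho/2$ and the identity $vp=1+v$ give
\begin{equation}\label{eq:psi}
\psi(zs_0)\ge\tfrac{15}8\,\epsilon\,z^{1+v}.
\end{equation}
Fix $x\in X$. Put $V_i=\sum_kh_{ik}$ and $u'_{ik}=\max_{0\le l\le k}\big(u_{il}-\frac{k-l}{2H}\big)$. Then
\[
u_{ik}\le u'_{ik}\le\min\{1,u_{ik}+V_i\}\qquad\text{and}\qquad u'_{i,k-1}-u'_{ik}\le\frac1{2H}.
\]
In each block $(i,k)$, raise the hidden coordinate of $x$ to $\tau u'_{ik}$. Then lower the other coordinates of the block, by a total of at most $\tau(u'_{ik}-u_{ik})$, to restore feasibility. The resulting point lies in $X^*$. Therefore
\[
\dist(x,X^*)^2\le2\tau^2H\sum_iV_i^2\le2\tau^2H^2\|h\|^2=\frac{8H^2}{G^2}\|\ell(x)\|^2.
\]
With $z=\dist(x,X^*)/R\le1$, this gives $\|\ell(x)\|\ge zs_0$. By~\eqref{eq:psi} and $(1+v)\theta\le1$, we get $cP(x)^\theta\ge Rz^{(1+v)\theta}\ge Rz$. This is the LEB condition.

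Next, if $u_{iH}\le\frac1{2H}$, then $V_i\ge1-u_{iH}-\frac12\ge\frac14$, and so $\sum_kh_{ik}^2\ge\frac1{16H}$. If this happens for at least $N/2$ chains, then $\|\ell(x)\|^2\ge\frac{G^2\tau^2}4\cdot\frac N{32H}=s_0^2$. By~\eqref{eq:psi},
\begin{equation}\label{eq:bad}
\#\Big\{i:u_{iH}\le\frac1{2H}\Big\}\ge\frac N2\quad\Longrightarrow\quad P(x)-P^*>\epsilon.
\end{equation}

\emph{Step 3: the oracles.} At a stochastic query $(x,y)$, draw $I\in[N]$ and $U\in[0,1]$ uniformly and independently. With $\omega=\rho/(2\sqrt{NH})$, define
\[
w_{ik}=\max\{e_{ik}^\top y,\omega\}\,\one[e_{ik}^\top y>\omega U],\qquad k_i=1+\max\Big\{0\le k\le H:u_{ik}>\frac1{2H}\Big\}.
\]
Let $\chi_{ik}=N\one[i=I]$ if $k=k_i$, and $\chi_{ik}=1$ otherwise. The oracle returns
\begin{equation}\label{eq:oracle}
\cG_x=\frac G2\sum_{i,k}w_{ik}\one[h_{ik}>0](e_{i,k-1}-e_{ik}),\qquad
\cG_y=\frac{G\tau}2\sum_{i,k}\chi_{ik}h_{ik}e_{ik}-\nabla\phi^*(y).
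\end{equation}
Both are unbiased, since $w_{ik}$ has mean $e_{ik}^\top y$ and $\chi_{ik}$ has mean $1$. We have $\|w\|\le\|y\|+\omega\sqrt{NH}\le\rho$, so $\|\cG_x\|\le G\rho\le M$. At most one $\chi_{ik}$ exceeds $1$. Hence, by~\eqref{eq:cond} and the choice of $N$,
\[
\|\cG_y\|\le\frac{GR}{\sqrt8}+\frac{NG\tau}2+\frac{p\epsilon}{4\rho}\le\frac B{\sqrt8}+\frac B{\sqrt8}+\frac B4\le B.
\]
So Assumption~\ref{ass} holds for every value of $J$. An exact evaluation returns $\ell(x)$ together with the matrix of subgradients $\frac G2\sum_{i,k}\one[h_{ik}>0]\,e_{ik}(e_{i,k-1}-e_{ik})^\top$.

\emph{Step 4: the progress of the algorithm.} We compare the real run with a \emph{truncated run} that uses the same randomness. Keep counters $n_1,\dots,n_N$, initially zero, and call $J_{ik}$ \emph{disclosed} if $k\le n_i$. A stochastic call increases $n_I$ by one, and an exact evaluation increases every $n_i$ by one, with all counters capped at $H$. After this update, the truncated run answers by the formulas of Step 3, with $u_{ik}$ and $h_{ik}$ replaced by $0$ for all $k>n_i$, also in the definition of $k_i$.

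A truncated answer depends on $J$ only through the disclosed indices. So, conditionally on the history of the truncated run and on the disclosed indices, the undisclosed indices remain independent and uniform.

Call a query \emph{blind} if every pair $(i,k)$ that is undisclosed before the query has $u_{ik}\le\frac1{2H}$ and, for a stochastic query, $w_{ik}=0$. Here $u$ and $w$ are the true values. We claim that the real and truncated answers to a blind query coincide.

To see this, let $n_i$ denote the counters before the update. Blindness implies that $k_i\le n_i+1$ and that truncation does not change $k_i$. It also implies $h_{ik}=0$ for $k>n_i+1$. So the only nonzero $h_{ik}$ that truncation can delete has $k=n_i+1$. In that case $u_{i,n_i}>\frac1{2H}$, so $k=k_i$. This term is deleted only if $n_i$ is not increased, that is, at a stochastic call with $I\ne i$. But then $\chi_{ik}=0$ and $w_{ik}=0$, so the term does not appear in~\eqref{eq:oracle}. The claim follows.

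A block of $x\in X$ has at most $2H$ coordinates larger than $\tau/(2H)$. A block of $y\in Y$ has coordinate sum at most $\sqrt m\,\rho/2$. For an undisclosed pair in the truncated run, we therefore have
\[
\Pr\Big(u_{ik}>\frac1{2H}\Big)\le\frac{2H}m,\qquad\Pr(w_{ik}\ne0)\le\frac{\sqrt m\,\rho/2}{m\,\omega}=\sqrt{\frac{NH}m}.
\]
Treat the output as one more query, which updates no counter. Choose $m$ so large that
\[
(T+K+1)\,NH\Big(\frac{2H}m+\sqrt{\frac{NH}m}\Big)\le\frac1{10}.
\]
With probability at least $9/10$, all queries of the truncated run are blind, and then the two runs coincide.

By~\eqref{eq:budget}, the final counters satisfy $\sum_in_i\le NH/2$. So at least $N/2$ chains have $n_i<H$. A blind output has $u_{iH}\le\frac1{2H}$ on each of them, and~\eqref{eq:bad} gives $P(\hat x)-P^*>\epsilon$. The failure probability is thus at least $9/10$ on average over $J$, and hence also for some fixed $J$.
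\end{proof}

\section{Applications}
{\bf DRO.} Let $Y$ be the simplex and let $X$ be compact. Take convex Lipschitz losses $\ell_i$, such as hinge losses, together with $g(x)=\frac\mu2\|x\|^2$ and the divergence $\phi^*(y)=\frac{\lambda_1}n\sum_i|ny_i-1|^p$. This divergence satisfies Assumption~\ref{ass}(3) for some $\lambda>0$, and the LEB condition holds with $\theta=1/2$ and $c=\sqrt{2/\mu}$.

For $p=2$, Theorem~\ref{thm:upper} gives the leading term
\[
\frac{M^2}{\mu\epsilon}+\frac{B^2}{\lambda\epsilon}\min\Big\{1,\frac{G^2}{\lambda\mu}\Big\}
\]
with no exact update. The bound for RSPD has $G^2/(\lambda\mu)$ in place of the minimum, and this ratio is large under weak regularization.

For $p>2$, the exponent improves from $2-\frac1{p-1}$ to $2-\frac2p$. By Theorem~\ref{thm:exact}, it drops further to $1$ with $O(\epsilon^{-(1/2-1/p)})$ passes over the data. Our lower bounds concern the whole class defined by Assumption~\ref{ass}. They do not exclude faster methods for this particular model at a fixed $n$.

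\section{Conclusion}
For $\theta<1$ we have determined the stochastic oracle complexity of problem~\eqref{eq:main} under a local error bound and uniform convexity of $\phi^*$. It is attained without exact dual updates. For $\theta<\frac1{1+v}$ we have also determined the full trade-off between stochastic and exact calls, and for $\theta>\frac1{1+v}$ a constant number of exact updates removes the dual term. Logarithmic gaps remain in two boundary cases: the number of stochastic calls at $\theta=1$, and the number of exact evaluations at $\theta=\frac1{1+v}$. Our algorithms use the constants of Assumption~\ref{ass}, and we have not studied adaptation to unknown constants.

\appendix

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
(i) A maximizer exists because $\phi^*$ is closed and uniformly convex. By optimality, there is $s\in\partial\phi^*(\tilde y)$ with $(\ell(x)-s)^\top(y-\tilde y)\le0$ for all $y\in Z$. For $Z=Y$, take $s=\ell(x)$. For a ball, use the sum rule for subdifferentials, which applies because the center lies in $\mathrm{dom}(\phi^*)$. Assumption~\ref{ass}(3) now gives the claim.

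(ii) Apply (i) at $x$ and at $x'$, and add the two inequalities. This gives
\[
\lambda\|\cA(x)-\cA(x')\|^p\le(\cA(x)-\cA(x'))^\top(\ell(x)-\ell(x'))\le G\|x-x'\|\,\|\cA(x)-\cA(x')\|.
\]

(iii) By (i) and the $B$-Lipschitz continuity of $f(x,\cdot)$, we have $\frac\lambda2\|y-\cA(x)\|^p\le B\|y-\cA(x)\|$. Thus $\|y-\cA(x)\|\le(2B/\lambda)^v$ and $\frac\lambda2\|y-\cA(x)\|^p\le2LB^{1+v}$ for all $x\in X$ and $y\in Y$. In particular $Y$ is compact. The minimax theorem for continuous convex-concave functions with one compact domain gives $y^*\in Y$ with $\inf_{x\in X}f(x,y^*)=P^*$. For $x^*\in X^*$ we get $f(x^*,y^*)\ge P(x^*)$, so $y^*=\cA(x^*)$.

(iv) For $\gamma\le\bar\epsilon$ this is the LEB condition. For $\gamma>\bar\epsilon$ we argue as in \citet{yl18}. Let $x^*=\Pi_{X^*}(x)$ and $x'=x^*+\frac{\bar\epsilon}\gamma(x-x^*)$. By convexity $x'\in\cS_{\bar\epsilon}$, and the projection of $x'$ onto $X^*$ is $x^*$. Hence $\frac{\bar\epsilon}\gamma\|x-x^*\|\le c\bar\epsilon^{\,\theta}$. \qed

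\section{Proof of Lemma~\ref{lem:regret}}\label{app:regret}
Projection is nonexpansive, so for every $z\in Z$,
\[
\cG_t^\top(z_t-z)\le\frac{\|z_t-z\|^2-\|z_{t+1}-z\|^2}{2\eta}+\frac{\eta A^2}2.
\]
Summing gives $\sum_t\cG_t^\top(z_t-z)\le AR\sqrt T$.

Let $\zeta_t=\partial_t-\cG_t$, so that $\|\zeta_t\|\le2A$. Following \citet{njls09}, define $\tilde z_0=z_0$ and $\tilde z_{t+1}=\Pi_Z(\tilde z_t-\frac\eta2\zeta_t)$. The same argument gives $\sum_t\zeta_t^\top(\tilde z_t-z)\le2AR\sqrt T$ for every $z\in Z$.

The terms $\zeta_t^\top(z_t-\tilde z_t)$ do not depend on $z$, and they are martingale differences bounded by $4AR$. By Azuma's inequality, their sum is at most $4AR\sqrt{2T\iota}$ with probability at least $1-e^{-\iota}$. The three sums add up to $\sum_t\partial_t^\top(z_t-z)$, and $3+4\sqrt{2\iota}\le9\sqrt\iota$. \qed

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}
Let $\tilde y$ maximize $f(\bar x,\cdot)$ over $\cB_y(y_0,4r)$, a set that contains $y^*$. Write
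\[
f(\bar x,\tilde y)-f(x^*,\bar y)=\big[f(\bar x,\tilde y)-f(\bar x,y^*)\big]+\big[f(\bar x,y^*)-P^*\big]+\big[P^*-f(x^*,\bar y)\big].
\]
By Lemma~\ref{lem:basic}(i) and (iii), the three brackets are at least $\frac\lambda2\|\tilde y-y^*\|^p$, $0$ and $\frac\lambda2\|\bar y-y^*\|^p$, respectively. The left side is at most $\frac\lambda2r^p$. So both $\tilde y$ and $\bar y$ lie within distance $r$ of $y^*$.

It follows that $\|\tilde y-y_0\|\le3r<4r$. Thus $\tilde y$ is a local maximizer of the concave function $f(\bar x,\cdot)$ on $Y$, and therefore $\tilde y=\cA(\bar x)$. Finally, $P(\bar x)-P^*\le f(\bar x,\tilde y)-f(x^*,\bar y)\le\frac\lambda2r^p$. \qed

\section{Proof of Lemma~\ref{lem:slide}}\label{app:slide}
\emph{Dual steps.} Let $d_k=\ell(z_k)-\ell(z_{k-1})$, so that $d_0=0$. The objective that defines $y_k$ is $\beta$-strongly concave, and its linear term is $y^\top(\ell(z_k)-d_k+d_{k-1})$. Hence, for every $y\in\cB_y(y_0,R_y)$,
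\[
f(z_k,y)-f(z_k,y_k)\le(y-y_k)^\top(d_k-d_{k-1})+\frac\beta2\big(\|y-y_{k-1}\|^2-\|y-y_k\|^2-\|y_k-y_{k-1}\|^2\big).
\]
Summation by parts and Young's inequality give
\begin{align*}
\sum_{k=1}^K(y-y_k)^\top(d_k-d_{k-1})&=(y-y_K)^\top d_K+\sum_{k=1}^{K-1}(y_{k+1}-y_k)^\top d_k\\
&\le\frac\beta2\|y-y_K\|^2+\frac\beta2\sum_{k=1}^{K-1}\|y_{k+1}-y_k\|^2+\frac1{2\beta}\sum_{k=1}^K\|d_k\|^2.
\end{align*}
Since $\|d_k\|\le G\|z_k-z_{k-1}\|$ and $G^2/\beta=\alpha$, we obtain
\begin{equation}\label{eq:sd}
\sum_{k=1}^K\big[f(z_k,y)-f(z_k,y_k)\big]\le\frac\beta2R_y^2+\frac\alpha2\sum_{k=1}^K\|z_k-z_{k-1}\|^2.
\end{equation}

\emph{Primal steps.} Let $T=Km$. For a step $t$ in round $k$, let $\partial_t$ be the conditional mean of $\cG_{x,t}$, and let $\zeta_t=\partial_t-\cG_{x,t}$. The function $f(\cdot,y_k)$ is convex and $M$-Lipschitz, and $\|\cG_{x,t}\|\le M$. Therefore
\[
f(x_{t+1},y_k)-f(x,y_k)\le2M\|x_{t+1}-x_t\|+\cG_{x,t}^\top(x_{t+1}-x)+\zeta_t^\top(x_t-x).
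\]
The objective that defines $x_{t+1}$ is $(\alpha+1/\eta)$-strongly convex, so
\begin{align*}
\cG_{x,t}^\top(x_{t+1}-x)\le{}&\frac\alpha2\big(\|x-z_{k-1}\|^2-\|x-x_{t+1}\|^2-\|x_{t+1}-z_{k-1}\|^2\big)\\
&+\frac1{2\eta}\big(\|x-x_t\|^2-\|x-x_{t+1}\|^2-\|x_{t+1}-x_t\|^2\big).
\end{align*}
Combine the two inequalities, using $2Mu-u^2/(2\eta)\le2\eta M^2$ with $u=\|x_{t+1}-x_t\|$. Average over the $m$ steps of round $k$, and apply Jensen's inequality to $f(\cdot,y_k)$, $\|x-\cdot\|^2$ and $\|\cdot-z_{k-1}\|^2$. Summing over $k$ then gives
\begin{equation}\label{eq:sp}
\sum_{k=1}^K\big[f(z_k,y_k)-f(x,y_k)\big]\le\frac\alpha2R_x^2-\frac\alpha2\sum_{k=1}^K\|z_k-z_{k-1}\|^2+\frac1m\Big[\frac{R_x^2}{2\eta}+2\eta M^2T+\sum_{t<T}\zeta_t^\top(x_t-x)\Big].
\end{equation}
The last sum consists of martingale differences bounded by $4MR_x$. By Azuma's inequality and the choice of $\eta$, with probability at least $1-e^{-\iota}$ the last bracket is at most $2MR_x\sqrt T+4MR_x\sqrt{2T\iota}\le9MR_x\sqrt{T\iota}$. This event does not depend on $y$.

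Add~\eqref{eq:sd} and~\eqref{eq:sp}, and note that $\frac\alpha2R_x^2+\frac\beta2R_y^2=GR_xR_y$. Dividing by $K$ and applying Jensen's inequality completes the proof. \qed

\end{document}
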